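# Two-Sided Error Bounds for Finite-Frequency Model Order Reduction with Constants Independent of the Frequency Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** Over the entire frequency axis, the Hankel singular values of a linear system bound the best achievable model reduction error from below and from above. We construct singular values with this property for every closed proper subset $\Omega$ of the extended frequency axis that has at least two points. The set may consist of any number of bands, of finitely many samples, or be of Cantor type. No model of order $r$ has in-band error below $\sigma_{r+1}$, and the best in-band error at order $Kr$ is at most $r^{-1}\sum_{k>r}\sigma_k$. The factor $K$ depends only on the numbers of inputs and outputs. In particular, it does not depend on the number, widths or positions of the bands. For a stable state-space system the $\sigma_k$ are obtained from two Gramians. Real systems on symmetric frequency sets admit real reduced models. The reduced models are only required to have no poles on $\jmath\Omega$, so their stability is not asserted. The constant $K$ is not optimized.

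## I. Introduction

### A. Problem Formulation

Consider a linear time-invariant system with $m$ inputs, $p$ outputs and frequency response
$$G(\jmath\omega)=C(\jmath\omega I-A)^{-1}B+D. \tag{1}$$
Suppose that only the frequencies in a set $\Omega$ are of interest. Throughout, $\Omega$ is a closed proper subset of $\overline{\mathbb R}=\mathbb R\cup\{\infty\}$ with at least two points. This covers the low-, middle- and high-frequency ranges (LF, MF, HF), multi-band specifications and sampled data. Except in the Gramian formulas, we use only that $G(\jmath\omega)$ is continuous on $\Omega$, so infinite-dimensional systems are included.

The finite-frequency model order reduction (FF-MOR) problem concerns the numbers
$$e_r=\inf_{G_r}\ \max_{\omega\in\Omega}\ \sigma_{\max}\big(G(\jmath\omega)-G_r(\jmath\omega)\big). \tag{2}$$
Here $G_r$ ranges over the complex state-space models of order at most $r$ without poles on $\jmath\Omega$. The problem is not convex. We ask whether a single singular value decomposition can tell in advance both which orders are too small for a given tolerance and which orders suffice.

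### B. Literature Review

For stable systems and the entire axis the answer is classical. Balanced truncation [3] has error at most twice the sum of the neglected Hankel singular values [4], [5]. The first neglected value is a lower bound for every model of the same order [5], [6].

Frequency weights [4] and frequency-limited Gramians [7] adapt balancing to a band, but they do not come with such a pair of in-band bounds. Du and Benner [1], [2] obtained in-band upper bounds from the generalized KYP lemma [8]. Their parameterized frequency-dependent balanced truncation (PFDBT) [1] amounts to balancing with respect to a disc of the Riemann sphere that contains the band. As in (2), stability is not guaranteed. They leave open the best choice of the disc and the construction of real models in the MF case. A disc containing two bands also contains one of the two gaps between them. A bound obtained in this way therefore pays for frequencies that are of no interest. For sampled data, singular values of Loewner matrices [9] are commonly used to select the order.

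The closest results come from approximation theory. On one interval, the Hankel matrix of Chebyshev coefficients underlies the Carathéodory–Fejér method [10]. The theorems of Peller [11] and Pekarskii [12] describe rates of rational approximation there, and for one interval the bounds below are essentially known. Prokhorov [13] extended the Adamyan–Arov–Krein theorem to domains bounded by $N$ analytic curves. His theorem concerns meromorphic approximation and uses $N-1$ additional poles. We know of no earlier two-sided singular value estimate of (2) that is uniform in the set $\Omega$.

### C. Contributions and Structure

We associate with $\Omega$ a linear map from frequency responses to operators. The singular values $\sigma_1\ge\sigma_2\ge\cdots$ of the image of $G$ are called its *in-band singular values*. We prove the following.

1. There is a constant $K=K(m,p)$ such that, for every $\Omega$ and $G$ as above and every $r\ge1$,
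$$\sigma_{r+1}\le e_r,\qquad e_{Kr}\le\frac1r\sum_{k>r}\sigma_k. \tag{3}$$
If $G$ is real and $\Omega=-\Omega$, the upper bound holds with real models.
2. For $\alpha>1$, we have $e_r=O(r^{-\alpha})$ if and only if $\sigma_r=O(r^{-\alpha})$. For $0<q<1$, the sums $\sum e_r^q$ and $\sum\sigma_k^q$ are comparable, uniformly in $\Omega$.
3. For a stable system (1), the $\sigma_k^2$ are the eigenvalues of a product of two explicit Gramians.

Several ingredients are borrowed. Describing an operator by one point and one sign in each spectral gap is standard for reflectionless Jacobi matrices [14], [15]. Point masses in the gaps of a Cantor set appear in two-weight theory [16], and doubling measures on arbitrary compact sets go back to [17]. We also use unfriendly partitions [18], pseudoanalytic extension [19] and the counting of zeros of Gaussian functions [20]. The new steps are a choice of points and signs that is nondegenerate at every scale of every set, and the passage from this property to (3).

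Section II constructs the operator. Section III proves the error bounds. Section IV gives examples, and Section V concludes.

**Notation.** We write $X\lesssim Y$ if $X\le cY$ with an absolute constant $c$, and $X\asymp Y$ if $X\lesssim Y\lesssim X$. We put $I(x,y)=[x-y,x+y]$ and write $dA$ for area measure. On $L^2$ spaces, $u^Tv$ is the bilinear pairing and $\Gamma^T$ is the corresponding transpose.

## II. Frequency-Set-Dependent Measures and Hankel Operators

In this section we first normalize the frequency set and recall a theorem of Pekarskii. We then construct a measure and an operator that depend only on the set.

### A. Normalization and Pekarskii's Theorem

Choose a real Möbius map $z=\varphi(\omega)$ that takes $\Omega$ onto a compact set $E$ with
$$\{-1,1\}\subset E\subset[-1,1].$$
If $\Omega$ is bounded, $\varphi$ can be taken affine. Put $F(z)=G(\jmath\varphi^{-1}(z))$ and $d(z)=\operatorname{dist}(z,E)$.

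Möbius maps preserve the McMillan degree, and a pole outside $E$ can be displaced by a Möbius map close to the identity. Hence $e_r$ is the uniform distance on $E$ from $F$ to the rational functions of McMillan degree at most $r$ without poles on $E$. We may restrict to functions that are finite at $z=\infty$ without changing this distance.

**Lemma 2.1 (Pekarskii [12]).** *Let $f$ be analytic in the unit disc and continuous on its closure, with total variation $V<\infty$ on the circle. Equivalently, $f'$ belongs to the Hardy space $H^1$. For every $N\ge1$ there is a rational function $R$ of degree at most $N$ with $|f-R|\lesssim V/N$ on the closed disc.*

We use this result through the Cauchy transform
$$\mathcal Cw(z)=\frac1\pi\int\frac{w(\zeta)}{z-\zeta}\,dA(\zeta),\qquad \bar\partial\,\mathcal Cw=w.$$

**Lemma 2.2.** *Let $M=\int|w|\,d^{-1}dA<\infty$. Then $|\mathcal Cw|\le M$ on $E$. For every $N\ge1$ there is a rational function $R$ of degree at most $2N$, without real poles, such that $|\mathcal Cw-R|\lesssim M/N$ on $E$.*

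**Proof.** The first claim is immediate. Let $\mathcal A$ be the Banach space of sums $f_++f_-$ on $\overline{\mathbb R}$, where $f_+$ and $f_-$ are analytic in the upper and lower half-plane respectively, continuous up to $\overline{\mathbb R}$, zero at $\infty$, and of bounded variation. The norm is the sum of the two variations. It is invariant under translations and dilations.

Fix a smooth function $\vartheta$ equal to $0$ on $[0,\frac14]$ and to $1$ on $[1,\infty)$. For $\zeta\notin E$ put
$$f_\zeta(x)=\vartheta\Big(\frac{|x-\zeta|^2}{d(\zeta)^2}\Big)\frac{d(\zeta)}{x-\zeta}.$$
After a translation and a dilation, this is $\vartheta(s^2+y^2)/(s-\jmath y)$ with $|y|\le1$. These functions are uniformly smooth on the circle $\overline{\mathbb R}$, so $\|f_\zeta\|_{\mathcal A}\lesssim1$. The function $\pi^{-1}\int f_\zeta\,w(\zeta)d(\zeta)^{-1}dA(\zeta)$ therefore has norm $\lesssim M$ in $\mathcal A$. It equals $\mathcal Cw$ on $E$. Apply Lemma 2.1 to its two parts after a Cayley transform. ∎

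### B. The Midpoint Measure

Denote the bounded components of $\mathbb R\setminus E$, called *gaps*, by $(\mu_\ell-\delta_\ell,\mu_\ell+\delta_\ell)$.

**Definition 2.3.** Let $\xi=\frac12$ on $E$. Let $\xi=0$ on the left half of each gap and on $(1,\infty)$. Let $\xi=1$ on the right half of each gap and on $(-\infty,-1)$. Set
$$g(z)=\frac1{z+1}\exp\int_{-1}^1\frac{\xi(t)\,dt}{z-t}.$$

In the upper half-plane, $-\arg g/\pi$ is the Poisson integral of $\xi$, so $\operatorname{Im}g<0$. The function $g$ continues analytically to $\mathbb C\setminus E$ and is real on $\mathbb R\setminus E$. Its only finite zeros there are simple zeros at the midpoints $\mu_\ell$. Also $g(z)\sim1/z$ at infinity. The Herglotz representation gives
$$g(z)=\int\frac{d\nu(t)}{z-t},\qquad \frac1{g(z)}=z-\alpha_0-\int\frac{d\tau(t)}{z-t}. \tag{4}$$
Here $\nu$ is a probability measure on $E$ with mean $\alpha_0$. The positive measure $\tau$ is carried by $E$ and the midpoints, and its total mass is the variance of $\nu$. Put $h_\ell=\tau(\{\mu_\ell\})>0$.

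**Lemma 2.4.** *For $x\in E$, $y>0$ and $\lambda\ge1$,*
$$\nu(I(x,y))\asymp P(y):=\int\frac{y^2\,d\nu(t)}{(t-x)^2+y^2}\asymp y\,|g(x+\jmath y)|, \tag{5}$$
$$\nu(I(x,\lambda y))\lesssim\lambda\,\nu(I(x,y)),\qquad \int_{|t-x|>\lambda y}\frac{y^2\,d\nu(t)}{(t-x)^2+y^2}\le\frac{14}{\lambda}P(y). \tag{6}$$

**Proof.** For $t>0$ put $\xi_+(t)=\xi(x+t)$ and $\xi_-(t)=1-\xi(x-t)$. Moving away from $x$, one enters each gap through the half on which $\xi_\pm$ vanishes. Thus $\int_0^s\xi_\pm\le s/2$ for all $s$. It follows that
$$\int_0^\infty\xi_\pm\psi\,dt\le\frac12\int_0^\infty\psi\,dt\quad\text{for every nonincreasing }\psi\ge0. \tag{7}$$
Definition 2.3 gives
$$\log\big(\jmath y\,g(x+\jmath y)\big)=-\int_0^\infty\frac{(\xi_++\xi_-)\,t+\jmath(\xi_+-\xi_-)\,y}{t^2+y^2}\,dt.$$
By (7), the imaginary part has modulus at most $\pi/4$. Since $P(y)$ is the real part of $\jmath y\,g(x+\jmath y)$, we obtain
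$$P(y)\le y|g(x+\jmath y)|\le\sqrt2\,P(y).$$
Next,
$$\frac t{t^2+y^2}-\frac t{t^2+\lambda^2y^2}\le\min\Big\{\frac1y,\frac1t,\frac{\lambda^2y^2}{t^3}\Big\}.$$
The right side is nonincreasing and has integral $\frac32+\log\lambda$. Applying (7) to the real part of the logarithm yields $P(\lambda y)\le\sqrt2\,e^{3/2}\lambda P(y)\le7\lambda P(y)$.

The tail integral in (6) is at most $2\lambda^{-2}P(\lambda y)\le14P(y)/\lambda$. Taking $\lambda=28$ gives $P(y)\le2\nu(I(x,28y))$, and hence $P(28y)\lesssim\nu(I(x,28y))$. Clearly $\nu(I(x,y))\le2P(y)$. This proves (5), and then the first part of (6). ∎

For $z\notin E$, let $x_z$ be a nearest point of $E$ and put $\nu_z=\nu(I(x_z,d(z)))$. For $t\in E$ we have $|t-z|\asymp|t-x_z|+d(z)$. Comparing $z$ with $x_z+\jmath d(z)$ in (4) and (5) therefore gives
$$\int\frac{d\nu(t)}{|t-z|^2}\asymp\frac{\nu_z}{d(z)^2},\qquad |g(z)|\lesssim\frac{\nu_z}{d(z)}. \tag{8}$$
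By (6), both intervals $I(\pm1,\frac12)$ have $\nu$-measure $\gtrsim1$. Hence $\tau(\mathbb R)\asymp1$.

### C. The In-Band Hankel Operator

We now split $\tau$ into two parts of comparable size at all scales. Form a graph whose nodes are the midpoints and $\infty$. The edge between $\mu_i$ and $\mu_\ell$ has weight $h_ih_\ell/(\mu_i-\mu_\ell)^2$. The edge between $\mu_\ell$ and $\infty$ has weight $h_\ell$. Each node has finite total weight.

Give the nodes signs $\pm$ so that *at every node, at least half of the total weight leads to nodes of the opposite sign*. In a finite graph, a maximal cut has this property. In an infinite graph, take a pointwise subsequential limit of maximal cuts of an exhausting sequence of finite subgraphs. The property passes to the limit by dominated convergence. We may assume that $\infty$ has sign $+$. All results hold for every such choice of signs. Set
$$\tau_\pm=\tfrac12\,\tau|_E+\tau|_{\{\mu_\ell\text{ of sign }\pm\}}.$$

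**Definition 2.5.** Let $\mathcal H_+=\mathbb C\oplus L^2(\tau_+)$, $\mathcal H_-=L^2(\tau_-)$ and $\mathcal H=\mathcal H_+\oplus\mathcal H_-$, with orthogonal projections $P_\pm$. Define the bounded self-adjoint operator
$$J(c,f_+,f_-)=\Big(\alpha_0c+\int f_+d\tau_++\int f_-d\tau_-,\ \ c+tf_+,\ \ c+tf_-\Big).$$
The *in-band Hankel operator* of $F$ is
$$\Gamma_F=P_-F(J)P_+:\ \mathcal H_+\otimes\mathbb C^m\to\mathcal H_-\otimes\mathbb C^p,$$
where $F(J)$ is formed entrywise. Its singular values are the *in-band singular values* $\sigma_k$.

To see that $F(J)$ is defined, put $\Phi(z)=\big(1,\frac1{z-t},\frac1{z-t}\big)\in\mathcal H$. A direct computation using (4) gives
$$(z-J)^{-1}=\operatorname{diag}\Big(0,\frac1{z-t},\frac1{z-t}\Big)+g(z)\Phi(z)\Phi(z)^T. \tag{9}$$
At each $\mu_\ell$ the poles of the two terms cancel, since $g'(\mu_\ell)=-1/h_\ell$. Thus the spectrum of $J$ lies in $E$, and $\|(z-J)^{-1}\|\le1/d(z)$.

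The vector $\mathbf e=(1,0,0)$ has spectral measure $\nu$. Hence $f\mapsto f(J)\mathbf e$ embeds $L^2(\nu)$ isometrically into $\mathcal H$. This embedding takes $1/(z-t)$ to $g(z)\Phi(z)$.

Put $\Phi_\pm=P_\pm\Phi$, $\Psi_\pm=\|\Phi_\pm\|^2$ and $\Psi=\Psi_++\Psi_-$. Then $|g(z)|^2\Psi(z)=\int|t-z|^{-2}d\nu$. Away from the midpoints, (5) and (8) give
$$|g(z)|\Psi(z)\gtrsim\frac1{d(z)},\qquad \Psi(z)\gtrsim\frac1{\nu_z},\qquad \Psi(x+\jmath y)\asymp\frac1{\nu(I(x,y))}\quad(x\in E). \tag{10}$$
By (9), the operator
$$T(z)=P_-(z-J)^{-1}P_+=g(z)\Phi_-(z)\Phi_+(z)^T$$
extends holomorphically to $\mathbb C\setminus E$ and has rank one. The next result says that its norm is essentially as large as possible. Let $U_\ell$ be the open disc with centre $\mu_\ell$ and radius $\delta_\ell/2$.

**Proposition 2.6.** *Fix $\varrho\ge2$, and let $z\notin E$ with $|z|\le\varrho$. With constants depending only on $\varrho$:*

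*a) $\Psi_+(z)\asymp\Psi_-(z)$ if $z$ lies in no $U_\ell$;*

*b) $\|T(z)\|\asymp1/d(z)$.*

**Proof.** Fix a gap and omit its index. Near $\mu$, (4) gives
$$\frac1{g(z)}=-\frac h{z-\mu}+\text{const}+q\,(z-\mu)+\cdots,\qquad q=1+\int_{t\ne\mu}\frac{d\tau(t)}{(t-\mu)^2}.$$
On the other hand, $g(z)=-\sum_{k\ge1}M_{k+1}(z-\mu)^k$ with $M_k=\int(t-\mu)^{-k}d\nu$. Comparing coefficients, we find
$$h=\frac1{M_2},\qquad \frac qh=\frac{M_4}{M_2}-\Big(\frac{M_3}{M_2}\Big)^2.$$
Thus $q/h$ is the variance of $1/(t-\mu)$ under the probability measure $h(t-\mu)^{-2}d\nu$. Both ends of the gap are nearest points to $\mu$. By (8), each of the intervals $\mu\pm[\delta,2\delta]$ therefore has probability $\gtrsim1$. Hence $q\asymp h/\delta^2$.

Suppose that $\mu$ has sign $\pm$. The choice of signs gives $q/2\le\Psi_\mp(\mu)\le q$. The rest of the support of $\tau$ is at distance at least $\delta$ from $\mu$. On the closure of $U_\ell$ we therefore have
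$$\Psi_\pm(z)\asymp\frac h{|z-\mu|^2},\qquad \Psi_\mp(z)\asymp\frac h{\delta^2}. \tag{11}$$

a) The sign condition at $\infty$ gives $\tau_-(\mathbb R)\ge\tau(\mathbb R)/2\gtrsim1$. Together with (11), this yields a constant $c\in(0,\frac12]$ such that $\Psi_\pm\ge c\Psi$ on all circles $\partial U_\ell$ and on $|z|=\varrho$.

In the upper half-plane, $(\operatorname{Im}z)(\Psi_\pm-c\Psi)$ is harmonic. It is a multiple of $\operatorname{Im}z$ plus the Poisson integral of $\pi(\tau_\pm-c\tau)$. The negative part of this measure consists of atoms at midpoints. Delete the negative atoms with index $\ell>M$, which increases the function.

Now consider the upper half-disc of radius $\varrho$ with $\overline U_1,\dots,\overline U_M$ removed. The modified function has nonnegative lower limit at every boundary point of this domain, so it is nonnegative inside. Let $M\to\infty$. Continuity and symmetry about the real axis give a).

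b) The upper bound follows from the resolvent bound. Outside the discs $U_\ell$, the lower bound follows from $\|T\|=|g|(\Psi_+\Psi_-)^{1/2}$, part a) and (10). Inside $U_\ell$,
$$\Big|\frac{g(z)}{z-\mu}\Big|\ge\operatorname{Re}\int\frac{d\nu(t)}{(t-z)(t-\mu)}\ge\frac2{3h}.$$
So (11) gives $\|T(z)\|\gtrsim1/\delta\asymp1/d(z)$. ∎

## III. Two-Sided In-Band Error Bounds

We first prove the lower bound and the Gramian formulas. We then establish two geometric lemmas and derive the upper bound from them.

### A. The Lower Bound and the In-Band Gramians

**Theorem 3.1 (In-band lower bound).** *If $G(\jmath\omega)$ is continuous on $\Omega$, then $\sigma_{r+1}\le e_r$ for every $r\ge0$.*

**Proof.** Let $R(z)=D_r+C_r(zI-A_r)^{-1}B_r$ have order $r$, where $A_r$ has no eigenvalue in $E$. If $A_r$ is diagonalizable, then $R=D_r+\sum_{i=1}^rR_i/(z-\lambda_i)$ with $\operatorname{rank}R_i\le1$. Hence
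$$\Gamma_R=-\sum_{i=1}^rT(\lambda_i)\otimes R_i \tag{12}$$
has rank at most $r$. By continuity, the rank bound holds for every such $A_r$. The spectral theorem now gives
$$\sigma_{r+1}\le\|\Gamma_F-\Gamma_R\|\le\max_E\|F-R\|.\qquad∎$$

**Proposition 3.2.** *Let $F(z)=\tilde D+\tilde C(zI-\tilde A)^{-1}\tilde B$, where $\tilde A$ has no real eigenvalue. Such a realization exists if (1) is stable. Then the nonzero $\sigma_k^2$ are the nonzero eigenvalues of $W_cW_o$, where*
$$\begin{aligned}
W_c&=g(\tilde A)\Big[\tilde B\tilde B^*+\int(\tilde A-tI)^{-1}\tilde B\tilde B^*(\tilde A-tI)^{-*}d\tau_+(t)\Big]g(\tilde A)^*,\\
W_o&=\int(\tilde A-tI)^{-*}\tilde C^*\tilde C(\tilde A-tI)^{-1}d\tau_-(t).
\end{aligned} \tag{13}$$

**Proof.** Define $(\mathcal Ox)(t)=\tilde C(\tilde A-tI)^{-1}x$ and $\mathcal R(c,f)=\tilde Bc+\int(\tilde A-tI)^{-1}\tilde Bf\,d\tau_+$. By (12) and continuity, $\Gamma_F=-\mathcal O\,g(\tilde A)\mathcal R$. Finally, $W_o=\mathcal O^*\mathcal O$ and $W_c=g(\tilde A)\mathcal R\mathcal R^*g(\tilde A)^*$. ∎

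### B. A Covering Lemma and a Counting Lemma

Write $T(z)=\|T(z)\|\,b(z)a(z)^T$ with unit vectors $a(z)\in\mathcal H_+$ and $b(z)\in\mathcal H_-$. They are determined up to unimodular factors, and distances between them are understood modulo such factors.

For a large constant $L$, put
$$S(z)=\{t\in E:\ |t-z|\le Ld(z)\}.$$
Call $z\notin E$ *thin* if $\operatorname{diam}S(z)\le d(z)/L$, and *thick* otherwise. For thin $z$, call $S(z)$ its *cluster*. Seen from a thin point, the nearby part of $E$ looks like a single point. All points of the discs $U_\ell$ are thick, and every thick point satisfies $d(z)<2L$.

**Lemma 3.3.** *There are absolute constants $L$ and $\varepsilon\le\frac1{10}$, and a covering of $\mathbb C\setminus E$ by open discs $Q$ with centres $z_Q$ and radii $\varepsilon d_Q$, where $d_Q=d(z_Q)$, with the following properties. A disc is called thin or thick according to its centre.*

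*a) The concentric discs of radius $\varepsilon d_Q/8$ are disjoint, and each $Q$ meets boundedly many others. There is a smooth partition of unity $\chi_Q$, with $\chi_Q$ compactly supported in $Q$, such that $|\nabla\chi_Q|\lesssim d_Q^{-1}$ and $|\Delta\chi_Q|\lesssim d_Q^{-2}$. Thick discs lie in $|z|\le3L$.*

*b) There are unit vectors $a_Q,b_Q$ within $\frac18$ of $a(z),b(z)$ for all $z\in Q$. For thick $Q$ they are $a(z_Q),b(z_Q)$. For thin $Q$ they depend only on the cluster.*

*c) Intersecting thin discs have the same cluster.*

**Proof.** We first choose $L$. Let $z_0$ be thin with cluster $S$, let $d=d(z_0)$, and let $|z-z_0|\le d/2$.

If $S=E$, then $|z|\ge L-1$. The directions of $\Phi_+(z)$ and $\Phi_-(z)$ are then within $O(1/L)$ of those of $\mathbf e$ and of the constant function, respectively.

If $S\ne E$, then $|z_0|\le2$ and $\nu_{z_0}=\nu(S)$. Proposition 2.6 with $\varrho=2$ and (10) give $\Psi_\pm(z_0)\gtrsim1/\nu(S)$. Put $x=\min S$ and $s=d/L$. The part of $\Phi(z)$ carried by the convex hull of $S$ has squared norm
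$$\lesssim\frac{\tau(I(x,s))}{d^2}\le\frac{2s^2\,\Psi(x+\jmath s)}{d^2}\lesssim\frac1{L^2\nu(S)}.$$
The rest of the support of $\tau$ is at distance at least $(L-2)d/2$ from this hull. There we have $1/(z-t)=(1+O(1/L))/(x-t)$. Thus $\Phi_\pm(z)$ differs by a relative error $O(1/L)$ from a vector that depends only on $S$.

Fix $L$ so large that, in both cases, the error in direction is at most $\frac18$.

For $\varepsilon\le\frac1{10}$, take a maximal set of centres for which the discs of radius $\varepsilon d_Q/8$ are disjoint. The discs of radius $\varepsilon d_Q/2$ then cover $\mathbb C\setminus E$, and the usual Whitney construction gives a).

For thick $Q$ and $z\in Q$, the resolvent identity and Proposition 2.6 with $\varrho=3L$ give
$$\|T(z)-T(z_Q)\|\le2\varepsilon/d_Q\lesssim\varepsilon\|T(z_Q)\|.$$
A sufficiently small $\varepsilon$ therefore gives b).

If two thin discs $Q,Q'$ intersect, then $S(z_Q)$ lies within distance $3d_{Q'}$ of $z_{Q'}$. So $S(z_Q)\subset S(z_{Q'})$, and symmetry gives c). ∎

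From now on $L$, $\varepsilon$ and $\varrho=3L$ are fixed.

**Lemma 3.4.** *Let $\Pi$ be an orthogonal projection of rank at most $k$ on $\mathcal H_+$. The number of thick discs with $\|\Pi a_Q\|>\frac14$ is $\lesssim k$. The same holds on $\mathcal H_-$ for the vectors $b_Q$, and for the complex conjugate vectors.*

**Proof.** We treat $a_Q$; the other cases are identical. Let $\mathcal S$ be a finite family of such discs, and extend $\Pi$ by zero to $\mathcal H$.

*Localized test vectors.* For each $Q\in\mathcal S$ there is a point $z'$ with
$$|z'-z_Q|\lesssim d_Q\asymp d(z'),\qquad \|\Pi\Phi(z')\|\gtrsim\|\Phi(z')\|.$$
If $z_Q$ lies in no $U_\ell$, take $z'=z_Q$ and use Proposition 2.6a). If $z_Q\in U_\ell$, apply the maximum principle to $\Pi T(z)^T$. Since $\|T\|\asymp1/\delta_\ell$ on $\overline U_\ell$, this gives $z'\in\partial U_\ell$ with $\|\Pi a(z')\|\gtrsim1$. Then use Proposition 2.6a) at $z'$.

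Put $I_Q=I(x_{z_Q},\Lambda d_Q)$ and $\nu_Q=\nu(I_Q)$, where $\Lambda\ge L+2$. Normalize $1/(z'-t)$ in $L^2(\nu)$, and let $f_Q$ be its restriction to $I_Q$. We regard $f_Q$ as an element of $\mathcal H$ through the embedding of Section II-C. By (6) and (8), a sufficiently large absolute $\Lambda$ gives
$$\|\Pi f_Q\|\gtrsim1,\qquad |f_Q|\lesssim\nu_Q^{-1/2}\,\mathbf 1_{I_Q}. \tag{14}$$

*A packing estimate.* We claim that, for every interval $W$ and every $\beta>0$,
$$\#\{Q\in\mathcal S:\ I_Q\cap W\ne\emptyset,\ \beta<\nu_Q\le2\beta\}\lesssim1+\nu(W)/\beta. \tag{15}$$
Since $Q$ is thick, there are $x,x'\in S(z_Q)$ with $|x-x'|>d_Q/L$. The rectangle
$$I\big(x,\tfrac{d_Q}{4L}\big)\times I\big(x',\tfrac{d_Q}{4L}\big)\subset I_Q\times I_Q$$
has $(\nu\otimes\nu)$-measure $\gtrsim\beta^2$ by (6). If $(s,t)$ lies in it, then $d_Q\asymp|s-t|$ and $|z_Q-s|\lesssim|s-t|$. By Lemma 3.3a), the rectangles therefore have bounded overlap.

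The union of the intervals $I_Q$ counted in (15) has $\nu$-measure at most $\nu(W)+4\beta$. The union of those containing a given point has measure at most $4\beta$. So the union of the rectangles has measure at most $4\beta(\nu(W)+4\beta)$. This proves (15).

*Conclusion.* By (14),
$$|\langle f_Q,f_{Q'}\rangle|^2\lesssim\min\{\nu_Q/\nu_{Q'},\ \nu_{Q'}/\nu_Q\},$$
and the left side vanishes unless $I_{Q'}$ meets $I_Q$. Group the discs $Q'$ according to $\nu_{Q'}\asymp2^i\nu_Q$ and use (15):
$$\sum_{Q'\in\mathcal S}|\langle f_Q,f_{Q'}\rangle|^2\Big(\frac{\nu_{Q'}}{\nu_Q}\Big)^{1/2}\lesssim\sum_{i\in\mathbb Z}(1+2^{-i})\,2^{-|i|}\,2^{i/2}\lesssim1.$$
Summing over $Q$ and symmetrizing gives $\sum_{Q,Q'}|\langle f_Q,f_{Q'}\rangle|^2\lesssim|\mathcal S|$. This double sum is the squared Hilbert–Schmidt norm of $\sum_Qf_Qf_Q^*$. By (14) and the Cauchy–Schwarz inequality,
$$|\mathcal S|\lesssim\operatorname{tr}\Big(\Pi\sum_Qf_Qf_Q^*\Big)\lesssim\sqrt{k\,|\mathcal S|}.\qquad∎$$

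### C. The Upper Bound

Let $F$ be scalar for the moment, and write $\Gamma=\Gamma_F$. For $u\in\mathcal H_-$ and $v\in\mathcal H_+$ define
$$F_{u,v}(z)=\frac{u^TF(J)(z-J)^{-1}v}{u^TT(z)v}. \tag{16}$$
These functions serve as local analytic continuations of $F$. The next lemma shows that they nearly agree when $u$ and $v$ avoid the leading singular directions. Put
$$\kappa_z(u)=\frac{\|u\|}{|u^Tb(z)|},\qquad \kappa_z(v)=\frac{\|v\|}{|a(z)^Tv|}.$$

**Lemma 3.5.** *Suppose that $\|\Gamma^Tu\|\le s\|u\|$ and $\|\Gamma v'\|\le s\|v'\|$. If $z\notin E$, $|z|\le3L$, and both denominators in (16) are nonzero, then*
$$|F_{u,v}(z)-F_{u',v'}(z)|\lesssim s\,\big(\kappa_z(u)+\kappa_z(u')\big)\big(\kappa_z(v)+\kappa_z(v')\big).$$

**Proof.** Rescale so that $u^Tb=u'^Tb=a^Tv=a^Tv'=1$ at $z$. Both denominators then equal $\|T(z)\|\asymp1/d(z)$. Moreover, $T(z)(v-v')=0$ and $(u-u')^TT(z)=0$. This means that $(z-J)^{-1}(v-v')\in\mathcal H_+$ and $(z-J)^{-1}(u-u')\in\mathcal H_-$. The difference of the numerators is therefore
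$$u^T\Gamma(z-J)^{-1}(v-v')+(u-u')^T(z-J)^{-1}\Gamma v'.$$
Now use $\|(z-J)^{-1}\|\le1/d(z)$. ∎

**Theorem 3.6 (In-band upper bound).** *There is an absolute constant $K_0$ with the following property. Let $\Omega\subsetneq\overline{\mathbb R}$ be closed with at least two points, and let the $p\times m$ response $G(\jmath\omega)$ be continuous on $\Omega$. Put $K=\lceil K_0(mp)^{3/2}\rceil$. Then*
$$e_{Kr}\le\frac1r\sum_{k>r}\sigma_k\quad(r\ge1),\qquad e_0\le K\sum_{k\ge1}\sigma_k. \tag{17}$$
*If $\Omega=-\Omega$ and $G(-\jmath\omega)=\overline{G(\jmath\omega)}$, then (17) also holds when the infimum in (2) is restricted to real models.*

**Proof.** We may assume that $\sum\sigma_k<\infty$. In Steps 1–5, $F$ is scalar, $r\ge0$ is fixed, and
$$t_r=r\sigma_{r+1}+\sum_{k>r}\sigma_k.$$
We extend $F$ to the plane so that the extension has $O(r+1)$ poles and a small $\bar\partial$-derivative.

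*Step 1: local continuations.* Let $\Pi_k$ and $\Pi'_k$ project onto the first $k$ right singular vectors of $\Gamma$ and $\Gamma^T$ respectively, omitting those with singular value zero. Let $\Pi_\infty,\Pi'_\infty$ be the strong limits, and put $\sigma_\infty=0$. For each disc define
$$n_Q=\sup\{k:\ \|\Pi_k\bar a_Q\|\le\tfrac12\ \text{ and }\ \|\Pi'_k\bar b_Q\|\le\tfrac12\},$$
$$v_Q=(I-\Pi_{n_Q})\bar a_Q,\qquad u_Q=(I-\Pi'_{n_Q})\bar b_Q,\qquad F_Q=F_{u_Q,v_Q}.$$
The vectors have norm at most one, and $a_Q^Tv_Q\ge\frac34$ and $u_Q^Tb_Q\ge\frac34$. By Lemma 3.3b),
$$|a(z)^Tv_Q|\ge\tfrac12,\qquad |u_Q^Tb(z)|\ge\tfrac12\qquad(z\in Q). \tag{18}$$
Thus $F_Q$ is holomorphic in $Q$. For $x\in E$ and $z\in Q$ with $|z|\le3L$, the spectral theorem and Proposition 2.6b) give
$$|F_Q(z)-F(x)|\lesssim\max_{t\in E}|F(t)-F(x)|\,\frac{d(z)}{|z-t|}. \tag{19}$$
Since $F$ is continuous, the right side tends to zero as $z\to x$.

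For thick $Q$, let $n_Q^*$ be the minimum of $n_{Q'}$ over all discs $Q'$ meeting $Q$. If $n_Q^*<k$, then Lemma 3.3b) gives $\|\Pi_k\bar a_Q\|>\frac14$ or $\|\Pi'_k\bar b_Q\|>\frac14$. By Lemma 3.4,
$$\#\{Q\text{ thick}:\ n_Q^*<k\}\lesssim k. \tag{20}$$
Put $s_Q=\sigma_{\max(n_Q^*,r)+1}$. Summation by parts, using (20), yields
$$\sum_{Q\text{ thick}}s_Q\lesssim\sum_{i\ge0}\sigma_{\max(i,r)+1}=t_r. \tag{21}$$

*Step 2: the exceptional region.* Call $Q$ *bad* if $n_Q<r$, and *good* otherwise. Put $\chi=\sum_{Q\text{ bad}}\chi_Q$. Let $\mathcal T$ be the family of thick discs that meet a bad disc. Let $\mathcal G$ be the family of good discs that meet a disc of $\mathcal T$. By (20), $|\mathcal T|+|\mathcal G|\lesssim r$.

Near a point that lies in the support of no thick $\chi_Q$, all contributing discs are thin and have the same cluster. They therefore have the same $n_Q$ and the same $F_Q$. On a thick disc not in $\mathcal T$ we have $\chi=0$. Consequently, the closure $Z$ of $\{0<\chi<1\}$ is a compact subset of $\mathbb C\setminus E$. It is covered by $\mathcal T$ and also by $\mathcal G$. Outside $Z$, the function $\chi$ is locally constant. In particular,
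$$\int_Zd^{-2}\,dA\lesssim r. \tag{22}$$

If $x\ne x'$ are points of $E$, every disc containing $x+\jmath|x-x'|$ or $x-\jmath|x-x'|$ is thick. So infinitely many thick discs approach each non-isolated point of $E$ from both half-planes. Since $\mathcal T$ is finite, $\chi=0$ near such a point.

Let $X$ be the set of isolated points of $E$ near which $\chi=1$. The discs close to $x\in X$ are thin with cluster $\{x\}$, and all thin discs with this cluster are bad. Follow a chain of intersecting discs up the vertical ray from $x$. By Lemma 3.3c), the first thick disc in the chain meets a thin disc with cluster $\{x\}$, so it belongs to $\mathcal T$. Each disc meets boundedly many others, and hence $|X|\lesssim r$. Thus $\chi$ extends smoothly to the Riemann sphere, and its support meets $E$ only in $X$.

If $\chi\equiv1$, then $E=X$, and $F$ is interpolated by a polynomial of degree $\lesssim r$. The conclusion (26) below is then trivial, so we exclude this case. If $\chi\equiv0$, Step 3 is not needed.

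*Step 3: a meromorphic continuation on the exceptional region.* Let $\gamma_Q,\gamma'_Q$, $Q\in\mathcal G$, be independent standard complex Gaussian variables. Put
$$c_Q(z)=\frac{d_Q}{(z-z_Q)^2},\qquad v(z)=\sum_{Q\in\mathcal G}\gamma_Qc_Q(z)v_Q,\qquad u(z)=\sum_{Q\in\mathcal G}\gamma'_Qc_Q(z)u_Q,$$
and define $F_0(z)=F_{u(z),v(z)}(z)$. Since the discs of $\mathcal G$ are good, $\Pi_rv(z)=0$ and $\Pi'_ru(z)=0$.

Let $z\in Z$ be different from the centres, and put $c(z)^2=\sum_{\mathcal G}|c_Q(z)|^2$. If $z\notin Q$, then $d(z)+d_Q\lesssim|z-z_Q|$. The disjointness in Lemma 3.3a) therefore gives
$$\sum_{Q\in\mathcal G,\ z\notin Q}|c_Q(z)|^2\lesssim\int\frac{dA(\zeta)}{(|z-\zeta|+d(z))^4}\lesssim\frac1{d(z)^2}\lesssim\sum_{Q\in\mathcal G,\ z\in Q}|c_Q(z)|^2. \tag{23}$$
By (18) and (23), $a(z)^Tv(z)$ and $u(z)^Tb(z)$ are independent complex Gaussian variables with variance $\asymp c(z)^2$. Also $\mathbb E\|v(z)\|^4\lesssim c(z)^4$. Hölder's inequality gives
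$$\mathbb E\,\kappa_z(v(z))\le\big(\mathbb E\|v(z)\|^4\big)^{1/4}\big(\mathbb E|a(z)^Tv(z)|^{-4/3}\big)^{3/4}\lesssim1,$$
and likewise for $u$. By Lemma 3.5 and the independence of $u$ and $v$,
$$\mathbb E|F_0(z)-F_Q(z)|\lesssim\sigma_{r+1}\qquad(z\in Z\cap Q,\ Q\text{ good}). \tag{24}$$

Next we count the poles of $F_0$. Its numerator and its denominator $H(z)=u(z)^TT(z)v(z)$ are meromorphic near the support of $\chi$ on the sphere. Each has at most $4|\mathcal G|+|X|\lesssim r$ poles there. Almost surely $H\not\equiv0$. Green's formula on the sphere gives
$$\sum_\zeta\chi(\zeta)\operatorname{ord}_\zeta H=\frac1{2\pi}\int_Z\log|H|\,\Delta\chi\,dA.$$
On $Z$ we have $|H|=\|T\|\,|u^Tb|\,|a^Tv|$, so
$$\mathbb E\,\big|\log|H|-\log(c^2d^2)+3\log d\,\big|\lesssim1.$$
By (23),
$$|\log(c^2d^2)|\lesssim1+\sum_{Q\in\mathcal G,\ z\in Q}\log\frac{d_Q}{|z-z_Q|}.$$
Since $|\Delta\chi|\lesssim d^{-2}$, these terms contribute $\lesssim r$ to the integral, by (22). Since $d$ is Lipschitz, the remaining term satisfies
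$$\Big|\int\log d\;\Delta\chi\,dA\Big|=\Big|\int\nabla\log d\cdot\nabla\chi\,dA\Big|\lesssim r.$$
Hence the expected number of zeros of $H$ in $\{\chi\ge\frac13\}$ is $\lesssim r$. The same bound follows for the poles of $F_0$ in this set, counted with multiplicity.

*Step 4: gluing.* On $\{\chi<1\}\setminus E$ put
$$F_1=\frac1{1-\chi}\sum_{Q\text{ good}}\chi_QF_Q.$$
Let $\theta=\theta_0\circ\chi$, where $\theta_0:[0,1]\to[0,1]$ is a fixed smooth function equal to $0$ on $[0,\frac13]$ and to $1$ on $[\frac23,1]$. Define
$$\tilde F=\theta F_0+(1-\theta)F_1.$$
Away from $E$ and the poles, $\bar\partial\tilde F=w:=w_0+w_1$, where
$$w_0=(F_0-F_1)\,\bar\partial\theta,\qquad w_1=(1-\theta)\,\bar\partial F_1.$$

The function $w_0$ is supported in $Z$. By (22) and (24), $\mathbb E\int|w_0|\,d^{-1}dA\lesssim r\sigma_{r+1}$. By Markov's inequality, we can fix the Gaussian variables so that this integral is $\lesssim r\sigma_{r+1}$ and $F_0$ has $\lesssim r$ poles in $\{\chi\ge\frac13\}$.

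By Step 2, $w_1$ vanishes outside the thick discs. The weights $\chi_{Q'}/(1-\chi)$ sum to one, so $\bar\partial F_1$ involves only differences of the functions $F_{Q'}$. On $\{\chi\le\frac23\}$, these weights have gradients $\lesssim1/d$. Lemma 3.5 and (18) therefore give $|w_1|\lesssim s_Q/d_Q$ on each thick disc $Q$. With (21), we obtain
$$\int|w|\,d^{-1}\,dA\lesssim t_r. \tag{25}$$

*Step 5: the rational approximant.* Put $R=\tilde F-\mathcal Cw$. By Weyl's lemma, $R$ is holomorphic away from $E$ and the poles of $F_0$ in $\{\chi\ge\frac13\}$.

The transform $\mathcal Cw_0$ is locally integrable, and it is holomorphic near $E$. Split $w_1$ into pieces supported in single thick discs. Each piece has a continuous Cauchy transform of modulus $\lesssim s_Q$, so $\mathcal Cw_1$ is continuous by (21). Since $w$ has bounded support, $\mathcal Cw$ is holomorphic at infinity. We now examine the possible singularities of $R$.

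- Near a point of $E\setminus X$, (19) shows that $\tilde F$ extends continuously, with values $F$ on $E$. So $R$ is continuous there and holomorphic off the real axis. By Morera's theorem it is holomorphic.
- Near a point of $X$, and near infinity if $\chi(\infty)=1$, the function $R-F_0$ is holomorphic.
- At a finite pole $\zeta\notin E$ of $F_0$ of order $k$, the function $(z-\zeta)^{k-1}R$ is locally integrable. So $R$ has at most a pole of order $k$.
- If $\chi(\infty)=0$, then near infinity $\tilde F=F_Q$ for the discs with cluster $E$. The numerator in (16) is $u_Q^T\Gamma v_Q/z+O(z^{-2})$. The denominator has modulus at least $\|T(z)\|/4\gtrsim|z|^{-2}$. So $R$ has at most a simple pole at infinity, with coefficient of modulus $\lesssim\sigma_1$.

Thus $R$ is rational of degree $\lesssim r+1$, and $F=R+\mathcal Cw$ on $E\setminus X$. By Lemma 2.2 and (25), for each $N\ge1$ there is a rational function $R'$ of degree at most $\deg R+2N$ with $|F-R'|\lesssim t_r/N$ on $E\setminus X$.

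The points of $X$ are isolated in $E$. Move any poles of $R'$ off $X$ by an arbitrarily small translation. Then add
$$\sum_{x\in X}\big(F(x)-R'(x)\big)\frac{\jmath\eta}{z-x+\jmath\eta}$$
and let $\eta\to0$. This corrects the values on $X$ at the cost of $|X|$ further poles. For an absolute integer $c_0$ we have proved
$$e_{c_0(r+1)+2N}\le c_0\,t_r/N\qquad(r\ge0,\ N\ge1). \tag{26}$$

If $r=0$, there are no bad discs, and $R$ is affine with slope $\lesssim\sigma_1$. Lemma 2.2 then gives $e_0\lesssim\sum\sigma_k$.

*Step 6: several inputs and outputs, and real models.* The operator of each entry of $F$ is a compression of $\Gamma_F$, so its singular values do not exceed the $\sigma_k$. For $r\ge1$ we have $t_{2r}\le2\sum_{k>r}\sigma_k$.

Apply (26) to each entry, with $2r$ in place of $r$ and $N=\lceil2c_0\sqrt{mp}\,\rceil r$. Each entry has best error at most $(r\sqrt{mp})^{-1}\sum_{k>r}\sigma_k$ at a degree $\lesssim\sqrt{mp}\,r$. The McMillan degree of a matrix is at most the sum of the degrees of its entries, and the spectral norm is at most the Frobenius norm. This proves the first bound in (17). The bound for $e_0$ follows entrywise in the same way.

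In the symmetric case, replace a model $G_r(s)$ by $\frac12\big(G_r(s)+\overline{G_r(\bar s)}\big)$. This model is real, has at most twice the order, and has no larger error. Enlarging $K_0$ completes the proof. ∎

**Corollary 3.7.** *Under the assumptions of Theorem 3.6, let $\alpha>1$ and $0<q<1$. Then*
$$\sup_{k\ge1}k^\alpha\sigma_k\le\sup_{k\ge1}k^\alpha e_{k-1}\le c_\alpha\sup_{k\ge1}k^\alpha\sigma_k,\qquad \sum_{k\ge1}\sigma_k^q\le\sum_{r\ge0}e_r^q\le c_q\sum_{k\ge1}\sigma_k^q.$$
*The constants depend only on $m$, $p$ and the exponent.*

**Proof.** The left inequalities follow from Theorem 3.1. If $\sigma_k\le k^{-\alpha}$ for all $k$, then (17) bounds $e_0$ and gives $e_{Kr}\le r^{-\alpha}/(\alpha-1)$. Monotonicity of $e_r$ proves the first claim.

For the second, (17) gives $e_{K2^i}\le2^{-i}\sum_{l\ge i}2^l\sigma_{2^l}$. Since $q<1$,
$$\sum_{i\ge0}2^ie_{K2^i}^q\le\sum_{l\ge0}2^{lq}\sigma_{2^l}^q\sum_{i=0}^l2^{i(1-q)}\le c_q'\sum_{l\ge0}2^l\sigma_{2^l}^q.$$
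Also $e_0^q\le K^q\sum\sigma_k^q$. Cauchy condensation completes the proof. ∎

**Remark 3.8.** Let $\epsilon>0$ be a tolerance. The least order of a model with in-band error at most $\epsilon$ lies between
$$\#\{k:\ \sigma_k>\epsilon\}\qquad\text{and}\qquad K\min\Big\{r\ge1:\ \frac1r\sum_{k>r}\sigma_k<\epsilon\Big\}.$$
For finitely many bands, admissible signs are found by flipping any node that violates the sign condition. Each flip increases the weight of the cut, so the process terminates. This is done once for $\Omega$, independently of the system. The singular values of a stable system then follow from (13).

**Remark 3.9.** Let $\beta_k$ be any valid in-band error bound at order $k$, for example the PFDBT bound with its best parameter. Theorem 3.1 gives $\sigma_{k+1}\le\beta_k$. Hence the first bound in (17) never exceeds $r^{-1}\sum_{k\ge r}\beta_k$.

**Remark 3.10.** Theorem 3.6 is an existence result. Its models are not truncations of a balanced realization, and they need not be stable. The proof gives a large value of $K_0$.

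## IV. Illustrating Examples

**Example 4.1 (LF and HF ranges).** Here $E=[-1,1]$, $g(z)=(z^2-1)^{-1/2}$ and $d\tau_\pm=(2\pi)^{-1}\sqrt{1-t^2}\,dt$. The operator $J$ is the free two-sided Jacobi matrix. If $F(\cos\phi)=\sum_k\hat F_ke^{\jmath k\phi}$, then $\Gamma_F$ is the Hankel matrix $(\hat F_{i+l+1})_{i,l\ge0}$ of Chebyshev coefficients, as in [10].

This example also shows that the tail in (17) cannot be replaced by a constant multiple of $\sigma_{r+1}$. Take $F_M(x)=\min\{M,\log(1/|x|)\}$. The functions $F_M(\cos\phi)$ are bounded in BMO, so $\sigma_1$ stays bounded as $M\to\infty$. Suppose that the best errors at some fixed order also stayed bounded. A subsequence of the approximants would then converge, off a finite set, to a rational function at bounded distance from $\log(1/|x|)$. This is impossible near $x=0$.

**Example 4.2 (MF range of a real system).** Let $\Omega=\{\varpi_1\le|\omega|\le\varpi_2\}$, and put $z=\omega/\varpi_2$ and $\eta=\varpi_1/\varpi_2\in(0,1)$. Then
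$$g(z)=\frac z{\sqrt{(z^2-1)(z^2-\eta^2)}},\qquad d\tau_+=\frac{\sqrt{(1-t^2)(t^2-\eta^2)}}{2\pi|t|}\,dt\quad(\eta\le|t|\le1).$$
The measure $\tau_-$ is $\tau_+$ plus a point mass $\eta$ at zero. For a stable system, formula (13) applies with $\tilde A=-\jmath A/\varpi_2$, $\tilde B=-\jmath B/\varpi_2$ and $\tilde C=C$. Theorem 3.6 gives an a priori MF error bound for real reduced models, uniformly in the band ratio $\eta$.

**Example 4.3 (Sampled data).** Let $E=\{x_1,\dots,x_N\}$. Then $g(z)=\prod_\ell(z-\mu_\ell)\big/\prod_i(z-x_i)$. If $\nu_i$ is the residue of $g$ at $x_i$, then (9) gives
$$\Gamma_F=\sum_{i=1}^N\nu_i\,\Phi_-(x_i)\Phi_+(x_i)^T\otimes F(x_i).$$
This finite matrix is formed directly from the samples. Its singular values satisfy (3) with a constant independent of the number and spacing of the sampling frequencies. For $N=2$ one finds $\sigma_1=\frac12\|F(1)-F(-1)\|=e_0$, so the constant in Theorem 3.1 cannot be improved.

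## V. Conclusions and Future Work

Every closed proper frequency set with at least two points carries a Hankel operator whose singular values bound the best in-band error from both sides, when reduced models are not required to be stable. The lower bound holds at the exact order. The upper bound costs a factor in the order that depends only on the numbers of inputs and outputs. It remains open whether this factor can be made independent of $m$ and $p$. It is also open whether a projection built directly from the Gramians (13) attains a bound of the form (17).
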